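# Uniform vs. Arbitrary Distributions in the Identification of Semi-Algebraic Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much harder is it to identify an unknown shape when the examples come from an arbitrary distribution rather than the uniform one? We study this for Boolean combinations of $k$ polynomial inequalities of degree $m$, in a fixed dimension $n\ge2$, and we measure both the number of examples and the running time.

We determine the number of examples up to a constant factor, for all $k$ and $m$. It is the same for the uniform distribution as for the worst one, which proves a conjecture of Ben-David and Lindenbaum.

We then show that these sets can be learned in time polynomial in $k$, $m$ and $1/\epsilon$, under every distribution and with arbitrary label noise. In the plane our algorithm uses the optimal number of examples up to logarithmic factors. Without noise, $O((km)^n/\epsilon)$ examples suffice in every dimension, which is optimal once $k\ge 2n\log m$. The algorithms replace the pixel grid by a polynomial partition of the sample.

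**Keywords:** PAC learning, agnostic learning, VC-dimension, semi-algebraic sets, polynomial partitioning, shape recognition

## 1. Introduction

A learner sees random points of a scene, each marked as inside or outside an object, and has to predict the marks of new points. Ben-David and Lindenbaum (1998) call this task *localization* when the object is known up to a transformation, and *identification* when it is only known to be defined by $k$ polynomial inequalities of degree $m$. For planar identification they proved a lower bound proportional to $km^2$ under a specially chosen distribution, and one proportional to $k$ under the uniform distribution. They conjectured that the uniform distribution is as hard as any other.

The comparison also has a computational side. Under the uniform distribution one can lay a fine grid over the scene and take a majority vote in each box. The boundary of the object meets few boxes, so this takes polynomial time, and it tolerates wrong labels. An arbitrary distribution may put all its mass next to the boundary, and then the grid is useless.

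We treat both sides, in every fixed dimension $n\ge2$. Put

$$v=km^n\log(2k)+\min\{2^k,(km)^n\}.$$

Section 2 shows that the VC-dimension of the class is $\Theta(v)$, and that identification with error $\epsilon$ and confidence $1-\delta$ takes $\Theta((v+\log\frac1\delta)/\epsilon)$ examples, both under the uniform distribution and in the worst case. Tight bounds of this kind were known for halfspaces under uniform and log-concave distributions (Long, 1995; Balcan & Long, 2013).

Section 3 builds a substitute for the grid that adapts to the sample. Section 4 uses it to obtain our main algorithmic result: under every distribution, and for arbitrary labels, one can come within $\epsilon$ of the error of the best semi-algebraic set in time polynomial in $k$, $m$ and $1/\epsilon$. We know of no earlier algorithm that does this, even for a single polynomial inequality in two variables.

Efficient distribution-free algorithms were known for Boolean combinations of halfspaces, and of other sets of constant complexity (Ben-David, Bshouty & Kushilevitz, 1997; Bshouty et al., 1998). They enumerate the ways in which one such set can divide the sample, which for degree $m$ takes time exponential in $m^n$. Linear programming avoids the enumeration when the labels are correct,[1] and polynomial regression handles arbitrary labels under special distributions (Kalai et al., 2008). Viewing a polynomial set simply as a halfspace in $\Theta(m^n)$ dimensions does not help, since learning halfspaces with arbitrary labels and distributions is believed to be intractable (Daniely, 2016).

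Our main tool is the polynomial partition of Guth and Katz (2015), in the algorithmic form of Agarwal, Matoušek and Sharir (2013). Kaplan, Matoušek and Sharir (2012) used such partitions to rederive the spanning trees of low crossing number of Chazelle and Welzl (1989). The point for learning is that this construction never examines the sets that will cut the tree. It therefore serves all degrees at once, and its running time does not depend on them.

Section 5 returns to shape recognition, and extends the algorithm to high-dimensional data that depend on few parameters.

## 2. The information complexity of identification

The dimension $n\ge2$ is fixed. The positive constants $c,C$, and those implicit in $O,\Omega,\Theta$, depend only on $n$. We write $\log$ for the binary logarithm, and identify a set with its $\pm1$-valued indicator.

**Definition 1.**

- $SA^n_{(k,m)}$ is the class of all Boolean combinations of $k$ sets $\{x\in\mathbb R^n:f_j(x)>0\}$, where the $f_j$ are polynomials of degree at most $m$.
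- For a distribution on labeled points, $\mathrm{err}(h)$ is the probability that $h$ mislabels a random example. The hypothesis $h$ may be randomized, and need not belong to the class.
- An $(\epsilon,\delta)$-*learner* outputs, with probability at least $1-\delta$, a hypothesis with $\mathrm{err}(h)\le\inf_V\mathrm{err}(V)+\epsilon$, where $V$ ranges over $SA^n_{(k,m)}$.
- In the *realizable* case the labels are given by a member of the class. In the *agnostic* case they are arbitrary.

The *cells* of a nonzero polynomial $G$ are the connected components of $\{G\ne0\}$. Every $V\in SA^n_{(k,m)}$ is constant on the cells of a polynomial of degree at most $km$, namely the product of its nonzero $f_j$.

**Theorem 1 (Milnor, 1964; Barone & Basu, 2012).** *Let $G,F$ be nonzero polynomials of degrees at most $D\ge1$ and $t\ge1$, respectively. Then $G$ has $O(D^n)$ cells, and $\{F=0,\ G\neq0\}$ has $O(t\max\{t,D\}^{n-1})$ connected components. Consequently, $\{F=0\}$ meets $O(tD^{n-1})$ cells of $G$.*

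### 2.1. An upper bound on the VC-dimension

**Claim 1.** $VCdim(SA^n_{(k,m)})=O(v)$.[2]

**Proof:** Let $L=\binom{m+n}{n}$. By the results of Dudley (1984) and Sauer (1972), one polynomial cuts out at most $(eN/L)^L$ subsets of $N\ge L$ points.

For fixed $f_1,\dots,f_k$, the truth values of the inequalities $f_j>0$ form at most $\Pi=\min\{2^k,C(km)^n\}$ vectors. Indeed, for small $\gamma>0$, witnesses of distinct vectors lie in distinct cells of $\prod_j(f_j-\gamma)$.

If $N\ge L$ points are shattered, then $2^N\le(eN/L)^{kL}2^\Pi$. Hence $N\le2\Pi$ or $N=O(kL\log 2k)$. □

### 2.2. Separated families under the uniform distribution

Let $U$ be the uniform distribution on $[0,1]^n$. In this subsection sets are restricted to the cube, and their distance is the measure of their symmetric difference.

**Lemma 1.** *For every $0<\lambda\le1$, the class $SA^n_{(k,m)}$ has at least $\max\{2,2^{cv}\}$ members that lie in a common set of measure at most $\lambda$ and have pairwise distances at least $c\lambda$.*

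**Proof:** We use the standard fact that $\{0,1\}^\ell$ contains at least $\max\{2,2^{c\ell}\}$ words, any two of which differ in at least a quarter of their positions.

A family that uses only $k-1$ inequalities needs to be constructed only for $\lambda=1$. We can then compress the last coordinate by the factor $\lambda$ and intersect with $\{x_n<\lambda\}$. We give three constructions.

*(a) The term $\min\{2^k,(km)^n\}$.* If $k\le n$, this term is bounded, and the sets $\emptyset$ and $\{x_n<\lambda\}$ suffice. Otherwise let $\kappa=\lfloor(k-1)/n\rfloor$.

We first find a path through $\ell=\Omega(\min\{2^\kappa,\kappa m\})$ distinct vertices of $\{0,1\}^\kappa$ along which no bit changes more than $m$ times. If $m\le3$, change each bit once. Otherwise take the largest $a\le\kappa$ with $2^a/a+2\le m$. Bhat and Savage (1996) show that $\{0,1\}^a$ has a Hamiltonian path on which each bit changes at most $2^a/a+2$ times. Follow such a path in each of $\lfloor\kappa/a\rfloor$ disjoint blocks of bits, one block after another. Either $a=\kappa$ or $2^a\ge am/4$, so the resulting path is long enough.

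Divide $[0,1]$ into $\ell$ equal intervals, one for each vertex of the path. Each bit is then the sign of a univariate polynomial of degree at most $m$. Doing this in every coordinate, we distinguish $\ell^n$ equal boxes by at most $k-1$ inequalities. Every union of boxes is a Boolean combination of these inequalities, up to a null set. Since $\ell^n=\Omega(\min\{2^k,(km)^n\})$, a binary code gives the required family.

*Preparation for (b) and (c).* Assume $m\ge16n$, and let $\mu$ be the largest even integer with $8n\mu\le m$. The substitution $u_j=\frac4\pi\arctan x_j$ maps the cube onto itself and changes measures by bounded factors. We have

$$e^{2\pi iu_j}=(1+ix_j)^8/(1+x_j^2)^4.$$

So a real trigonometric polynomial of period 1 and degree at most $\mu$ in each $u_j$ has the same sign as an ordinary polynomial in $x$ of degree at most $m$. We may therefore work with trigonometric polynomials on the torus.

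Let $\Gamma$ be the grid of spacing $1/\mu$, and let $\Phi$ be the normalized Fejér kernel

$$\Phi(u)=\prod_{j=1}^n\Big(\frac{\sin\pi\mu u_j}{\mu\sin\pi u_j}\Big)^2=\prod_{j=1}^n\frac1\mu\sum_{|l|<\mu}\Big(1-\frac{|l|}\mu\Big)e^{2\pi ilu_j}.$$

The second expression gives

$$\sum_{z\in\Gamma}\Phi(u-z)=1,\qquad \sum_{z\in2\Gamma}\Phi(u-z)=\prod_j\cos^2(\pi\mu u_j/2).\tag{1}$$

The first gives $\Phi(u)\ge1-4n\rho^2$ when $\|u\|_\infty\le\rho/\mu$. Hence, for coefficients $a_z\in[0,1]$, the function $T_a(u)=\sum_{z\in\Gamma}a_z\Phi(u-z)$ satisfies

$$|T_a(u)-a_z|\le4n\rho^2\quad\text{whenever }\|u-z\|_\infty\le\rho/\mu.\tag{2}$$

The same holds for any translate of $\Gamma$.

*(b) The term $m^n$, with one inequality.* Let $a$ be $\{0,1\}$-valued and supported on $2\Gamma$. Consider the set $\{T_a>1-5n\rho^2\}$, where $5n\rho^2\le1/2$. By (2), it contains the cube of radius $\rho/\mu$ around $z\in2\Gamma$ if $a_z=1$, and misses this cube if $a_z=0$. By (1), all these sets lie in a common set of measure $O(\rho^n)$. A binary code on the $(\mu/2)^n$ coefficients gives $2^{\Omega(m^n)}$ sets at pairwise distances $\Omega(\rho^n)$. Take $\rho=c\lambda^{1/n}$.

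*(c) The term $km^n\log 2k$, for large $k$.* We store a permutation in each of many small cubes.[3] Let $s$ be a power of two, $J=8ns$, $\rho=1/J$ and $\tau=4\rho/s$. Divide the torus into cubes of side $\rho/\mu$, and name each by its lower corner $z$. Two cubes have the same *type* if their corners differ by an element of $\Gamma$. There are $J^n$ types.

The function $\psi(u)=\sin2\pi\mu(u_n-z_n)$ depends only on the type of $z$. Across the cube it increases from $0$ to at least $4\rho$. For $1\le i\le s$, *row* $i$ of the cube is the part where

$$|\psi-(i-\tfrac12)\tau|\le\tau/8.$$

Each row fills at least a fraction $1/(2\pi s)$ of the cube. We also divide each cube into $s$ equal *columns* according to $u_1$. Outside a null set, the type and column of a point are determined by the signs of the $nJs$ functions $\sin2\pi(\mu u_j-l/(Js))$, where $1\le j\le n$ and $0\le l<Js$.

Now choose a permutation $\theta_z$ of $\{1,\dots,s\}$ for every cube. For each type and each $q\le s$, form $T_a$ on the corners of that type, with $a_z=(\theta_z(q)-\frac12)\tau$. Let *band* $q$ of the type be $\{|\psi-T_a|<\tau/2\}$. The error in (2) is $4n\rho^2=\tau/8$. Thus, in cube $z$, band $q$ contains row $\theta_z(q)$ and misses all other rows.

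Let $H$ be an $s\times s$ Hadamard matrix. Give a point the label $H_{ql}$ if it lies in column $l$, in band $q$ of its type, and in no other band of its type. Label all other points $-1$. This uses $2sJ^n+nJs$ inequalities. Take $s$ as large as possible subject to this number being at most $k-1$. Then $s^{n+1}=\Omega(k)$, and $s\ge64$ when $k$ is large.

The total number of rows is $\ell=s(J\mu)^n=\Omega(km^n)$. If two choices of permutations assign different bands to a row, their labels differ on half of that row. There are at least $(s/e)^\ell$ choices, and at most $2^\ell s^{\ell/2}$ of them agree with a given choice on half the rows or more. Greedy selection gives

$$(\sqrt s/2e)^\ell=2^{\Omega(km^n\log k)}$$

sets at pairwise distances $\Omega(1)$.

To conclude, note that (a) always accounts for the second term of $v$. If $m<16n$, the first term is at most a constant times the second. Otherwise (b) accounts for the first term when $k$ is bounded, and (c) does so when $k$ is large. □

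### 2.3. The uniform distribution is a worst case

**Theorem 2.** *We have $VCdim(SA^n_{(k,m)})=\Theta(v)$. For $\epsilon\le c$ and $\delta\le1/10$, the optimal number of examples in the realizable case is*

$$\Theta\Big(\frac{v+\log(1/\delta)}{\epsilon}\Big),$$

*both when the distribution is known to be $U$ and when it is arbitrary and unknown. In the agnostic case $\Omega(v/\epsilon^2)$ examples are needed, even if the points are drawn from $U$.*

**Proof:** Hanneke (2016) shows that $O((d+\log\frac1\delta)/\epsilon)$ examples suffice for any class of VC-dimension $d$. With Claim 1 this gives the upper bound.

For the lower bound, apply Lemma 1 with $\lambda=O(\epsilon)$, chosen so that its $K$ sets are more than $2\epsilon$ apart. Pick the target among them at random. With probability at least $3/4$, at most $4\lambda M$ of the $M$ examples fall in the common set. For such a sample, and fixed coins, the learner has at most $2^{4\lambda M}$ possible outputs. Each of them is accurate for at most one target. Therefore

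$$9/10\le1/4+2^{4\lambda M}/K,$$

and $M=\Omega(v/\epsilon)$. Distinguishing $\emptyset$ from $\{x_n<3\epsilon\}$ requires $(1-3\epsilon)^M\le2\delta$, which gives the term in $\delta$. Comparison with Hanneke's bound shows that the VC-dimension is $\Omega(v)$.

For the agnostic case, take $\lambda=1$ and flip each label with probability $1/2-C\epsilon$. The excess error of a hypothesis is $2C\epsilon$ times its distance from the target, so for large $C$ a successful hypothesis determines the target. Each example carries $O(\epsilon^2)$ bits of information about it, and Fano's inequality gives $M=\Omega(v/\epsilon^2)$. □

Note that $v=\Theta((km)^n)$ if $k\ge2n\log m$, and also if $k$ is bounded. In all cases $(km)^n=O(v\log^{n-1}2m)$.

## 3. A substitute for the grid

List the monomials $\phi_1,\phi_2,\dots$ in order of nondecreasing degree, so that $\deg\phi_q=O(q^{1/n})$.

**Definition 2.** A finite sequence of points is *generic* if, for every $q$, any $q$ of its members give a nonsingular matrix $(\phi_a(x_i))_{a,i\le q}$.

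A nonzero polynomial of degree at most $D$ vanishes at fewer than $\binom{D+n}{n}$ points of a generic sequence.

Running times below are expected bit complexities, for rational inputs. We use one algorithm from real algebraic geometry. For fixed $n$, one can decide whether two points lie in the same cell of $G$, in time polynomial in the degree of $G$ and the length of the input (Schwartz & Sharir, 1983; Basu, Pollack & Roy, 2006).

### 3.1. Partitioning a sample by a polynomial

The next lemma is a weighted version of the theorem of Agarwal, Matoušek and Sharir (2013). We include their argument, which also makes the bit complexity evident.

**Lemma 2.** *Given generic points with nonnegative weights of sum 1, and $r\ge1$, one can find a nonzero polynomial of degree $O(r^{1/n})$ each of whose cells has weight at most $1/r$. The time is polynomial in $r$ and the length of the input.*

**Proof:** Say that $g$ *splits* a set if each of $\{g>0\}$ and $\{g<0\}$ contains at most a fraction $\alpha=15/16$ of its weight. Let $S_1,\dots,S_q$ be disjoint sets of positive weight. Draw $z_i\in S_i$ independently, according to the weights, and put

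$$g(x)=\det\big(\phi(x),\phi(z_1),\dots,\phi(z_q)\big),\qquad\phi=(\phi_1,\dots,\phi_{q+1}).$$

This polynomial has degree $O(q^{1/n})$, and is nonzero by genericity.

Fix all the chosen points except $z=z_i$, and write $g_z$ for $g$. Then $g_z(x)=-g_x(z)$. Let $B$ consist of those $z\in S_i$ for which $\{g_z\le0\}$ has less than $1/16$ of the weight of $S_i$. For independent random $z,x\in S_i$, antisymmetry gives

$$\Pr(z\in B)^2\le2\Pr\big(z\in B,\ g_z(x)\le0\big)\le\Pr(z\in B)/8.$$

So $\Pr(z\in B)\le1/8$. The same holds for the opposite sign, and $g$ splits $S_i$ with probability at least $3/4$. With probability at least $1/2$, it splits at least half of the sets. Repeating on the remaining sets, we split all of them by polynomials of total degree $O(q^{1/n})$.

Now proceed in phases. Discard the points at which some polynomial found so far vanishes, and group the others by their vector of signs. Before phase $j$ each group has weight at most $\alpha^{j-1}$. Fewer than $\alpha^{-j}$ groups have weight above $\alpha^j$, and we split these. Stop when $\alpha^j\le1/r$. The product of all the polynomials has degree $\sum_jO(\alpha^{-j/n})=O(r^{1/n})$, and the points in any one of its cells belong to one group. □

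### 3.2. One matching for all degrees

**Lemma 3.** *Given $N$ generic points, one can find in polynomial time $\lfloor N/2\rfloor$ disjoint pairs with the following property. For every $t\ge1$ and every nonzero polynomial $F$ of degree at most $t$, all but $O(tN^{1-1/n})$ of the pairs have both points in the same cell of $F$.*

**Proof:** Apply Lemma 2 with equal weights and $r=cN$, obtaining a polynomial $G$. (If $N<1/c$, pair the points arbitrarily.) For small $c$, the number of cells of $G$ plus the number of points on $\{G=0\}$ is at most $N/2$. So by forming pairs inside cells we leave at most $N/2$ points unpaired.

A cell of $G$ that misses $\{F=0\}$ lies inside a cell of $F$. By Theorem 1 there are $O(tN^{1-1/n})$ other cells, and each holds at most $1/c$ points. Repeat the construction on the unpaired points. The resulting bounds form a geometric series. □

### 3.3. The VC-dimension of unions of cells

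**Definition 3.** A set belongs to $\mathcal H_D$ if it is a union of cells of a nonzero polynomial of degree at most $D$, together with fewer than $\binom{D+n}n$ additional points.

**Claim 2.** $VCdim(\mathcal H_D)=O(D^n)$.

**Proof:** Suppose that a set $S$ of $N$ points is shattered, and fix finitely many hypotheses that shatter it. Consider one of them, with polynomial $G$ and union of cells $W$. Choose $\gamma>0$ below all nonzero values of $G^2$ on $S$. Then $W\cap\{G^2>\gamma\}$ has the same trace on $S$ as $W$. It is a union of cells of $G^2-\gamma$, and this polynomial does not vanish on $S$.

These traces therefore persist when $S$ is moved slightly to a generic position. Lemma 3 gives a matching in which each $W$ separates $O(DN^{1-1/n})$ pairs. The additional points separate $O(D^n)$ more. Some hypothesis separates all $\lfloor N/2\rfloor$ pairs, so $N=O(D^n)$. □

**Lemma 4.** *Given generic, labeled, weighted points and $r\ge1$, one can find, in time polynomial in $r$ and the length of the input, a set $h\in\mathcal H_D$ with $D=O(r^{1/n})$. Its weighted error exceeds that of any $V\in SA^n_{(k,m)}$ by at most $O(km\,r^{-1/n})$.*

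**Proof:** Take $G$ from Lemma 2. Label each cell by weighted majority, and add the positive sample points on $\{G=0\}$. Then $h$ makes no error on $\{G=0\}$, and it does at least as well as $V$ on every cell where $V$ is constant. By Theorem 1 there are $O(km\,r^{1-1/n})$ other cells, each of weight at most $1/r$. □

## 4. Identification in polynomial time under arbitrary distributions

To discuss running time, we let the examples lie in $X_b=\{-2^b,\dots,2^b\}^n$. The distribution on $X_b\times\{\pm1\}$ is arbitrary and unknown, and $\epsilon,\delta\le1/2$. A learner is *efficient* if both it and its hypothesis run in expected time polynomial in $k,m,b,1/\epsilon$ and $\log(1/\delta)$.

Our sample sizes do not depend on $b$.[4] The lower bounds of Theorem 2 apply in this model when $b$ is large, since the finitely many sets of Lemma 1 keep their measures and distances, up to a constant factor, on a fine enough grid.

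### 4.1. Making the sample generic

**Claim 3.** *There is an explicit $\sigma=2^{-\mathrm{poly}(b,m)}$ with the following property. For every $V\in SA^n_{(k,m)}$ there is $\tilde V\in SA^n_{(k,m)}$ such that $\tilde V(x+\xi)=V(x)$ for all $x\in X_b$ and $\|\xi\|_\infty\le\sigma$.*

**Proof:** Let $f$ be one of the polynomials defining $V$. Since $X_b$ is finite, some polynomial $\tilde f$ of degree at most $m$ is at least $1$ on $X_b\cap\{f>0\}$ and at most $-1$ on the rest of $X_b$. These are linear inequalities in $L=\binom{m+n}n$ unknowns, with integer entries of absolute value at most $2^{bm}$. By Cramer's rule they have a solution bounded by $L!\,2^{bmL}$. The gradient of this $\tilde f$ is at most $2^{\mathrm{poly}(b,m)}$ within distance 1 of $X_b$, so its sign is constant within distance $\sigma$ of each point. □

We add to every point, including the points to be classified later, an independent vector $\xi$ drawn uniformly from $\{\sigma/R,2\sigma/R,\dots,\sigma\}^n$. By Claim 3 this does not increase the optimal error, and it preserves realizability.

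A sample of size $M$ is generic unless one of at most $2^M$ nonzero polynomials in the perturbations vanishes. Each has degree at most $M^2$. By the Schwartz–Zippel lemma, taking $R\ge2^{M+1}M^2/\delta$ makes the sample generic with probability at least $1-\delta/2$.

From now on we work with the perturbed distribution. The procedures of Section 3 use genericity only through conditions that they can check as they run: that a determinant is a nonzero polynomial, and that few points lie on a zero set. If a check fails, we return an arbitrary answer.

### 4.2. Correct labels

We use the following form of boosting, which takes a majority vote of boosted classifiers trained on subsamples.

**Theorem 3 (Larsen & Ritzert, 2022).** *Suppose that, for every weighting of a sample labeled by the target, a procedure returns a hypothesis of weighted error at most $1/4$ from a fixed class of VC-dimension $d$. Then $O((d+\log\frac1\delta)/\epsilon)$ examples suffice to reach error $\epsilon$ with probability $1-\delta$, using polynomial time and polynomially many calls to the procedure.*

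**Theorem 4.** *In the realizable case, $SA^n_{(k,m)}$ has an efficient $(\epsilon,\delta)$-learner that uses*

$$O\Big(\frac{(km)^n+\log(1/\delta)}\epsilon\Big)$$

*examples under every distribution.*

**Proof:** With $r=C(km)^n$, Lemma 4 gives weighted error at most $1/4$ on generic samples. By Claim 2 its hypotheses come from a class of VC-dimension $O((km)^n)$.

For the analysis only, let the procedure return the target itself on samples that are not generic. This raises the VC-dimension by at most one, so Theorem 3 applies, with $\delta/2$ in place of $\delta$. The actual algorithm differs from the analyzed one with probability at most $\delta/2$. □

### 4.3. Arbitrary labels

Lemma 4 with $r=C(km/\epsilon)^n$, together with Claim 2 and uniform convergence, already gives an efficient agnostic learner. It spends about $1/\epsilon^2$ examples on each cell. We can save this factor by using all scales at once. Scott and Nowak (2006) do so with dyadic boxes, for distributions of bounded density.

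**Theorem 5.** *In the agnostic case, $SA^n_{(k,m)}$ has an efficient $(\epsilon,\delta)$-learner that works under every distribution. It uses $N+O(\epsilon^{-2}\log\frac1\delta)$ examples, where*

$$N=\begin{cases}O\big((km/\epsilon)^2\log^3(1/\epsilon)\big)&\text{if }n=2,\\[2pt] O\big((km/\epsilon)^n\log^{n/2}(1/\epsilon)\big)&\text{if }n\ge3.\end{cases}$$

**Proof:** Let $N$ be a power of two. We first consider a fixed generic sequence $x_1,\dots,x_N$, whose labels $y_1,\dots,y_N$ are revealed one at a time, and show how to predict them almost as well as any $V\in SA^n_{(k,m)}$.

*The tree.* Let $S_0$ consist of all the points. For $0\le j<\log N$, apply Lemma 3 to $S_j$, which has $N_j=N/2^j$ members. Each pair is an edge of *level* $j$. Call one of its points the parent and the other the child, and let $S_{j+1}$ be the set of parents. The edges form a rooted tree, which does not depend on the labels.

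For an edge $e$ of level $j$, let $A_e$ consist of its child and the descendants of that child. Then $|A_e|=2^j$. Every labeling $g\in\{\pm1\}^N$ can be written as

$$g=g(\text{root})\,\mathbf 1+\sum_e\big(g(\text{child of }e)-g(\text{parent of }e)\big)\mathbf 1_{A_e}.\tag{3}$$

Here $\mathbf 1_A$ is the $0/1$ indicator of $A$. Say that $g$ *cuts* $e$ if it differs at the two ends of $e$. By Lemma 3, the labeling given by $V$ cuts $O(p_jN_j)$ edges of level $j$, where

$$p_j=\min\{1,\ km\,N_j^{-1/n}\}.$$

*The potential.* Give each edge $e$ of level $j$ the price $\beta_e=\sqrt{2^{j+1}\ln(1/p_j)}$, rounded up to an integer. Define

$$\Psi(y)=\max_{g\in\{\pm1\}^N}\Big(\langle y,g\rangle-2\sum_{e\text{ cut by }g}\beta_e\Big),\qquad Q=\sum_jp_jN_j\sqrt{2^j\big(1+\ln(1/p_j)\big)}.$$

Dynamic programming on the tree computes $\Psi$. Changing one coordinate of $y$ changes $\Psi$ by at most 2. Taking for $g$ the labeling given by $V$, we get

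$$\Psi(y)\ge\sum_iy_iV(x_i)-O(Q).\tag{4}$$

Let $\zeta$ be uniform on $\{\pm1\}^N$, and let $\zeta(A)$ denote its sum over $A$. By (3),

$$\Psi(\zeta)\le\Big|\sum_i\zeta_i\Big|+2\sum_e\big(|\zeta(A_e)|-\beta_e\big)_+.$$

For an edge of level $j$, Hoeffding's inequality gives

$$\mathbb E\big(|\zeta(A_e)|-\beta_e\big)_+\le\int_0^\infty2\exp\Big(-\frac{(\beta_e+z)^2}{2^{j+1}}\Big)dz\le p_j\sqrt{2\pi\,2^j}.$$

The last term of $Q$ is $\Omega(\sqrt N)$, which covers the contribution of the root. Hence

$$\mathbb E\,\Psi(\zeta)=O(Q).\tag{5}$$

*The predictions.* We use the method of Cover (1965), with random completions as in Cesa-Bianchi and Shamir (2011). To predict $y_i$, draw $\zeta_{i+1},\dots,\zeta_N$ and compute

$$z_i=\tfrac12\big[\Psi(y_{<i},+1,\zeta_{>i})-\Psi(y_{<i},-1,\zeta_{>i})\big]\in[-1,1].$$

Let $\hat y_i$ be a random sign with mean $z_i$. Put $\Psi_i=\mathbb E\,\Psi(y_{\le i},\zeta_{>i})$. Then $\mathbb E\,y_i\hat y_i=\Psi_i-\Psi_{i-1}$. Summing, and using (4) and (5),

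$$\mathbb E\sum_iy_i\hat y_i=\Psi(y)-\mathbb E\,\Psi(\zeta)\ge\sum_iy_iV(x_i)-O(Q).$$

So at a uniformly random position, the probability of a mistake exceeds that of $V$ by at most $O(Q/N)$.

*The choice of $N$.* Let $p=km\,N^{-1/n}\le1/2$. Then $p_j=\min\{1,p2^{j/n}\}$, and

$$Q/N\le\sqrt{1+\ln(1/p)}\ \sum_jp_j2^{-j/2}.$$

For $n\ge3$ the sum is $O(p)$. For $n=2$ it has $O(\log(1/p))$ terms equal to $p$, and the remaining terms total $O(p)$. Thus, with $N$ as in the theorem, the excess probability of a mistake is at most $\epsilon/2$.

*From predictions to a hypothesis.* Let $Z_1,\dots,Z_M$ be the labeled sample, where $M=N-1+M'$. For $N\le i\le M$, define a randomized hypothesis $h_i$ as follows. Given a point $x$, choose $N-1$ of the examples $Z_1,\dots,Z_{i-1}$ at random, put them in random order, and insert $x$ at a random position. Build the tree on this sequence, and output the prediction for the position of $x$. The final hypothesis uses $h_i$ for a uniformly random $i$.

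We bound its error by two martingales, following Aden-Ali et al. (2023) and Dughmi, Kalayci and York (2025). Fix an optimal $V$. Let $d_i\in[-1,1]$ be the probability that $h_i$ errs on $Z_i$, minus the indicator that $V$ errs on $Z_i$.

Condition on the unordered sample, assume that it is generic, and reveal $Z_M,Z_{M-1},\dots$ in this order. At each step $Z_i$ is uniform among the $i$ remaining examples. Revealing it determines $d_i$, since $h_i$ does not depend on the order of its examples. The sequence that $h_i$ uses for $Z_i$ is a random $N$-tuple of the remaining examples, and the position of $Z_i$ is uniform and independent of this tuple. So the conditional mean of $d_i$ is at most $\epsilon/2$.

If instead we reveal $Z_1,Z_2,\dots$, with no prior conditioning, the conditional mean of $d_i$ is $\mathrm{err}(h_i)-\mathrm{err}(V)$.

Apply Azuma's inequality in both directions, and allow probability $\delta/2$ for a sample that is not generic. With probability at least $1-\delta$,

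$$\frac1{M'}\sum_{i=N}^M\big(\mathrm{err}(h_i)-\mathrm{err}(V)\big)\le\frac\epsilon2+O\Big(\sqrt{\log(1/\delta)/M'}\Big).$$

It remains to take $M'=C\epsilon^{-2}\log(1/\delta)$. □

## 5. Consequences for shape recognition

Fix the confidence. A known object of degree $(k,m)$ can be localized under affine transformations from $O(\log(2km)/\epsilon)$ examples, by the VC-dimension bound of Ben-David and Lindenbaum (1998) and Hanneke's theorem. By Theorem 2, identifying it takes $\Theta(v/\epsilon)$ examples even when the scene is sampled uniformly. So the exponential gap between the two tasks does not come from the choice of distribution. Theorems 4 and 5 show that identification nevertheless takes only polynomial time, whatever the distribution and the noise.

In recognition problems an example is often a long vector of measurements that depends on a few parameters, such as pose and lighting. Then only the number of these parameters has to be bounded.

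**Corollary 1.** *Fix $p\ge1$, and let $n$ be arbitrary. Suppose that the examples lie in $X_b\cap Y$, where $Y$ is the union of the images of $k$ unknown polynomial maps $\mathbb R^p\to\mathbb R^n$ of degree at most $m$. Under every such distribution, $SA^n_{(k,m)}$ can be learned agnostically in expected time polynomial in $n,k,m,b,1/\epsilon$ and $\log(1/\delta)$.*

**Proof:** Let $A$ be a $(p+1)\times n$ matrix with independent entries, uniform on $\{1,\dots,R\}$. For $V\in SA^n_{(k,m)}$, the set $V'=A(V\cap Y)$ is defined by an existential formula in $2p+1$ variables, with $O(k^2)$ polynomials of degree at most $m^2$. Quantifier elimination (Basu, Pollack & Roy, 2006) puts $V'$ in $SA^{p+1}_{(k',m')}$, with $k'$ and $m'$ polynomial in $km$.

Fix $x\in Y$ and one of the maps, $G$. The first $i$ equations of $A(G(z)-x)=0$ define a subvariety of $\mathbb C^p$ with at most $m^i$ irreducible components, by Bézout's inequality. On a component where $G$ is not identically $x$, the next equation vanishes identically with probability at most $1/R$. Otherwise it lowers the dimension. If it does so every time, then after $p+1$ equations only solutions of $G(z)=x$ remain. Hence

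$$\Pr_A\big(V'(Ax)\neq V(x)\big)\le k(p+1)m^p/R.$$

Choose $R$ so that this is at most $\epsilon\delta$, and take $V$ optimal. By Markov's inequality, with probability at least $1-\delta$ the error of $V'$ on the projected examples is at most $\mathrm{err}(V)+\epsilon$. Apply Theorem 5 in dimension $p+1$, and rescale $\epsilon$ and $\delta$. □

Three gaps remain. For $n\ge3$, Theorem 5 has the exponent $n$ in $1/\epsilon$, whereas exhaustive search achieves the exponent 2. For unbounded $k<2n\log m$, Theorem 4 may exceed the optimal sample size by a factor of $O(\log^{n-1}m)$. Finally, our learners predict labels but do not return a set of the original degree $(k,m)$.

## Notes

1. For one inequality this is immediate. For several, rational approximation of the sign function (Beigel, Reingold & Spielman, 1995; Klivans, O'Donnell & Servedio, 2004) represents the target on $X_b$ by one polynomial of degree polynomial in $k$, $m$ and $b$. This gives a polynomial-time learner in the realizable case, with a sample bound that grows with the precision $b$. The new content of Theorem 4 is its sample size.
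2. Claim 8 of Ben-David and Lindenbaum (1998) counts only the coefficients of the polynomials, and is thus a bound for a fixed Boolean formula. When the formula is free, as in their definition of the class, $k$ lines already shatter $\Omega(k^2)$ points. Constructions (b) and (c) each use a fixed formula, so the lower bound $\Omega(km^n\log(2k)/\epsilon)$ does not depend on this freedom.
3. Maass (1994) stored permutations to gain a logarithmic factor in the VC-dimension of threshold networks. Here they must also affect a constant fraction of the volume.
4. If the points are real and their distribution gives zero mass to algebraic hypersurfaces, samples are generic almost surely. The algorithms of Theorems 4 and 5 then work in the real-number model without any perturbation.
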